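# CLIENT DRIFT IN A STREAMING SUBSPACE: A SHARP STABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

Federated Learning in Streaming Subspace (FLSS; Anonymous; Zhang et al., 2026) sends a full update once every $s$ rounds. It projects the other updates onto a rank-$R$ subspace tracked from the full ones. Its authors regard the projection as a filter against client drift. We ask the reverse question: **how much drift can the projection tolerate?**

Let the clients be $L$-smooth and $\mu$-strongly convex, and let each take $\tau\ge2$ local steps of size $\eta$. Put $\kappa=L/\mu$ and $a=\eta\tau L$. FedAvg converges whenever $\eta\le 1/L$, however large $a$ is. We show that FLSS loses this guarantee.

For $R\ge\kappa^{1/3}\log^2(2\kappa)$, the threshold for convergence at all periods, including the limit $s=\infty$, is
$$\eta\tau L\asymp\kappa^{-1/3}.$$
At every rank, FLSS with a finite period can be captured by an attracting cycle, and $a$ can be arbitrarily small when $\kappa$ is large. Projecting local gradients instead of updates can already fail at $a\asymp\kappa^{-1/2}$.

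The sections are as follows:

- Section A: Earlier work and the ideas we borrow.
- Section B: The algorithm and the choice of projected object.
- Section C: The threshold, with proofs.
- Section D: Consequences and limitations.

## A RELATED WORK

### A.1 FEDERATED LEARNING

**FedAvg as a fixed-point iteration.** With exact gradients and strongly convex clients, a round of FedAvg (McMahan et al., 2017) is a contraction (Malinovsky et al., 2020). For quadratic clients it is a gradient step on a surrogate loss (Charles & Konečný, 2021). Charles & Rush (2022) show that a surrogate need not exist in general, and exhibit circular dynamics for non-convex clients. In our examples the clients are strongly convex and FedAvg converges linearly. The projection creates the cycles.

**Federated learning with projections.** The analysis of FLSS, including the later version by Zhang et al. (2026), assumes that the expected global update lies in the subspace. Zhu et al. (2026) and He et al. (2026) analyze random subspaces. We analyze the tracked subspace itself, without assuming that it covers the update and without bounding heterogeneity.

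### A.2 OPTIMIZATION IN TRACKED SUBSPACES

He et al. (2025) show that gradient noise can make SVD-based projection fail, while their deterministic method converges. Our failures involve no noise. Sequential subspace optimization (Narkiss & Zibulevsky, 2005; Kuruzov et al., 2026) has an objective that decreases at every step, which FLSS lacks. Its linear relatives are the truncated orthogonalization methods for nonsymmetric systems (Saad, 1981).

We borrow five ideas.

- Bounding sums of orthogonal gradients goes back to Nemirovski; see Narkiss & Zibulevsky (2005).
- A slightly rotated monotone field can circulate along long polygons (Asplund, 1970; Baillon & Haddad, 1977).
- The dyadic splitting in C.7 is the usual argument for almost additive functions (Young, 1936).
- The trace accounting in C.8 is familiar from matrix sketching (Liberty, 2013).
- The interpolation in C.9 adapts Taylor et al. (2017).

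## B FLSS AND ITS PROJECTED OBJECTS

### B.1 PROJECTING UPDATES

All clients $F_1,\dots,F_N$ participate and use exact gradients. Rescale so that $L=1$, $\mu=1/\kappa$ and $a=\eta\tau$, and assume $\eta\le1$. The FedAvg round and its normalized update are
$$\Phi=\frac1N\sum_{c=1}^N(I-\eta\nabla F_c)^\tau,\qquad A=\frac{I-\Phi}{a}.$$
The map $\Phi$ contracts distances by a factor $(1-\eta\mu)^\tau\le e^{-a/\kappa}$. Its fixed point $w^\dagger$ is the limit of FedAvg.

Fix an attenuation coefficient $\lambda\in(0,1)$, and let $[\cdot]_R$ keep the $R$ leading eigenpairs. Starting from $x_k$, one *cycle* of FLSS is
$$
\begin{aligned}
g_k&=A(x_k),& C_k&=[\lambda^2C_{k-1}+g_kg_k^\top]_R,\\
y_1&=x_k-ag_k,& y_{i+1}&=y_i-aP_kA(y_i)\quad(1\le i<s),\qquad x_{k+1}=y_s.
\end{aligned}
$$
Here $P_k$ projects onto $V_k=\operatorname{range}C_k$. The sketch $C_k$ is the Gram matrix form of the attenuated streaming SVD. The initial sketch $C_{-1}$ is any positive semidefinite matrix of rank at most $R$, such as one from a warm-up. A *cold start* means $C_{-1}=0$.

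On $y_1+V_k$, a projected round is the contraction $y\mapsto P_k^\perp y+P_k\Phi(y)$. Thus $s=\infty$ is well defined: $x_{k+1}$ is the unique point of $y_1+V_k$ at which $A\perp V_k$.

For quadratic clients, every round is a descent step for the surrogate loss, and full rounds reduce its gap by a fixed factor. In that case FLSS always converges.

### B.2 PROJECTING LOCAL GRADIENTS

The FLSS paper also tests projecting local gradients. We consider the version in which every local step of a projected round uses $P_k\nabla F_c$, and full rounds are unchanged.

**Proposition B.2.1** *There is an absolute constant $C$ such that the following holds for $\tau\ge2$ and $C\kappa^{-1/2}\le a\le1$. Two quadratic clients on $\mathbb R^3$, both minimized at $0$, have this property: for all $R,\lambda$ and $2\le s\le\infty$, some cold start $x_0\ne0$ of gradient-projected FLSS gives $x_k=x_0$ for all $k$.*

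*Proof.* Let $\omega=\sqrt\mu/2$, and take the Hessians
$$H_1=\begin{pmatrix}1/2&\omega&0\\ \omega&2\mu&0\\0&0&1/2\end{pmatrix},\qquad
H_2=\begin{pmatrix}1/2&-\omega&0\\ -\omega&2\mu&0\\0&0&1/4\end{pmatrix}.$$
Their spectra lie in $[\mu,1]$. On $[0,1]$, the function $\psi(\rho)=\tau^{-1}\sum_{i<\tau}(1-\eta\rho)^i$ satisfies $1/2\le\psi\le1$ and $\psi'\le-a/(4e)$.

We have $A(x)=Mx$ with $M=\frac12\sum_c\psi(H_c)H_c$. By reflection symmetry $M$ is diagonal. It lies between $\bar H/2$ and $\bar H=(H_1+H_2)/2$.

For a unit vector $v$, start at $x_0=M^{-1}v$, so that $V_0=\operatorname{span}v$. On the line $x_0+tv$, the full round gives $t=-a$. Each projected round applies $t\mapsto(1-a\bar\rho)t-a\beta$, where
$$\rho_c=v^\top H_cv,\qquad \bar\rho=\tfrac12\sum_c\psi(\rho_c)\rho_c,\qquad \beta=\tfrac12\sum_c\psi(\rho_c)v^\top H_cM^{-1}v.$$

For $v=(0,0,1)$ we have $\beta=1$, so the cycle ends with $t<0$.

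For $v=(1,1,1)/\sqrt3$ we have $\rho_1-\rho_2\ge1/12$. The diagonal of $H_c$ contributes at most $3$ to $v^\top H_cM^{-1}v$. The off-diagonal entries contribute $+b$ for $c=1$ and $-b$ for $c=2$, where $b\ge\sqrt\kappa/12$. Hence $\beta\le3-ab/(96e)\le-1$ for large $C$, and the cycle ends with $t\ge0$.

By continuity, some $v$ ends at $t=0$. The next full update is again $v$, so the subspace is unchanged and the cycle repeats. ∎

## C CONVERGENCE AND NON-CONVERGENCE OF FLSS

### C.1 NOTATION

From now on FLSS projects updates. Constants in $\lesssim$ depend only on $\lambda$. Put
$$\Lambda=\kappa^{1/3}+\sqrt{\kappa/R}\,\log(2\kappa),\qquad \sigma=\min\{sa,\kappa\},\qquad d_k=x_k-x_{k+1}.$$
The upper bounds assume $a\Lambda\le c_\lambda$ for a small constant $c_\lambda>0$. Writing $\log(\kappa/a)=\log(\kappa\Lambda)+\log(1/(a\Lambda))$ shows that
$$a\big(1+\sqrt{\kappa/R}\big)\log(\kappa/a)\lesssim c_\lambda\log(1/c_\lambda).\tag{1}$$

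Let $x_{c,i}$, $0\le i<\tau$, be the local iterates of client $c$ started at $x$. Collect their gradients in the array $q(x)=(\nabla F_c(x_{c,i}))_{c,i}$, whose mean is $A(x)$. Inner products of arrays are averaged over $(c,i)$.

Set $(Tq)_{c,i}=\tau^{-1}\sum_{j<i}q_{c,j}$. Then $\|T\|\le1$ and $x_{c,i}=x-a(Tq(x))_{c,i}$. Define
$$
\begin{aligned}
p(x)&=q(x)-q(w^\dagger),\\
\Psi(x)&=\operatorname{mean}_{c,i}\big[F_c(x_{c,i})-F_c(w^\dagger_{c,i})\big]+a\langle q(w^\dagger),Tp(x)\rangle,\\
G(x,y)&=\Psi(x)-\Psi(y)+a\langle p(y),T(p(x)-p(y))\rangle .
\end{aligned}
$$
Note that $\|A(x)-A(y)\|\le\|p(x)-p(y)\|$.

The quantity $G$ is the apparent decrease from $x$ to $y$. Its last term does not telescope, and the main task is to control the resulting circulation.

### C.2 KEY LEMMAS

**Lemma C.2.1** *Let $a\le1/15$. For all $x,y,z$,*
$$G(x,y)\ge\langle A(y),x-y\rangle+\tfrac15\|p(x)-p(y)\|^2+\tfrac\mu8\|x-y\|^2,\tag{2}$$
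$$|G(x,y)+G(y,z)-G(x,z)|\le a\|p(x)-p(y)\|\,\|p(y)-p(z)\|,\tag{3}$$
$$\|p(x)-p(y)\|^2\le3\langle A(x)-A(y),x-y\rangle,\tag{4}$$
$$\tfrac15\|p(x)\|^2+\tfrac\mu8\|x-w^\dagger\|^2\le\Psi(x)\le\min\{2\kappa\|A(x)\|^2,\ 3\|x-w^\dagger\|^2\}.\tag{5}$$

*Proof.* See C.6.

**Lemma C.2.2** *If $a\Lambda\le c_\lambda$ and $2\le s\le\infty$, then*
$$\|p(x_k)-p(x_{k+1})\|^2+\|d_k\|^2/\sigma+\sigma\|P_kg_{k+1}\|^2\lesssim G(x_k,x_{k+1}).$$

*Proof.* See C.7.

**Lemma C.2.3** *Fix $K\ge1$, and put*
$$B=\lambda^{-2R}\operatorname{tr}C_{-1},\qquad\gamma^2=B+\sum_{k\le K}\|g_k\|^2,\qquad b^2=\sum_{k<K}\|P_kg_{k+1}\|^2.$$
*Then*
$$(1-\lambda^2)\sum_{k<K}\|g_k\|^2\le B+\sum_{k<K}\|P_kg_k\|^2.\tag{6}$$
*For every interval $I\subseteq[0,K]$ and $m\ge1$, the sums $S_t^m=\sum_{k\in I\cap(t-m,t]}g_k$ satisfy*
$$\Big(\sum_{t\in\mathbb Z}\|S_t^m\|^2\Big)^{1/2}\lesssim\big(\sqrt m+m/\sqrt R\big)\gamma+mb.\tag{7}$$

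*Proof.* See C.8.

The last lemma constructs clients from prescribed updates. On $\mathbb R^d=\mathbb R^{d_0}\oplus\mathbb R^{d_1}\oplus\mathbb R^{d_1}$, let $J(x,u,v)=(0,-v,u)$ and $\Pi=-J^2$. Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$.

**Lemma C.2.4** *There are absolute constants $c_0,C_0>0$ with the following property. For $\tau\ge2$, $a\le1$ and $\kappa\ge128$, there is $\theta\in[c_0a,1]$ such that, if finitely many triples $(x_k,g_k,f_k)$ satisfy*
$$
\begin{aligned}
&f_j-f_k+\langle g_k,x_k-x_j\rangle+\theta\langle Jx_k,x_j\rangle\\
&\qquad>C_0\big(\|g_j-g_k\|^2+\mu\|x_j-x_k\|^2+\|\Pi(x_j-x_k)\|^2\big)
\end{aligned}\tag{8}
$$
*for all $j\ne k$, then for each $\varsigma\in[\mu,1/2]$ there are four clients on $\mathbb R^{d+1}$ with $A(x)=g_k+\varsigma(x-x_k)$ near every $x_k$.*

*Proof.* See C.9.

### C.3 THEOREMS

**Theorem C.3.1** *If $a\Lambda\le c_\lambda$, then $x_k\to w^\dagger$ for all clients, all initial points and sketches, and all $2\le s\le\infty$. From a cold start,*
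$$\sum_{k\ge0}\|g_k\|^2\lesssim\max\{1,1/(sa)\}\,\|x_0-w^\dagger\|^2.$$

*Proof.* See C.10.

**Theorem C.3.2** *There is a constant $C_\lambda$ such that the following holds. If $\tau\ge2$ and*
$$C_\lambda/\min\{R,\kappa^{1/3}\}\le a\le1,$$
*then four clients and a cold start exist for which FLSS with $s=\infty$ enters a nonconstant periodic orbit. For the same clients and start, $\sum_k\|g_k\|^2\to\infty$ as $s\to\infty$.*

*Proof.* See C.11.

**Theorem C.3.3** *There is an absolute constant $C$ such that the following holds. If $\tau\ge2$ and*
$$C\sqrt R\,\kappa^{-1/4}\le a\le1,$$
*then there are four clients, a finite $s_0$, and a nonempty open set of cold starts from which FLSS fails to converge for every $s\ge s_0$.*

*Proof.* See C.12.

### C.4 COROLLARY

Let $a^*(\kappa,R)$ be the supremum of those $a_0$ for which $a\le a_0$ guarantees convergence for all clients, all $\tau$, all starts and all $2\le s\le\infty$.

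**Corollary C.4.1** *For fixed $\lambda$, large $\kappa$ and every $R\ge\kappa^{1/3}\log^2(2\kappa)$,*
$$a^*(\kappa,R)\asymp\kappa^{-1/3}.$$

*Proof.* Here $\Lambda\le2\kappa^{1/3}$. Apply Theorems C.3.1 and C.3.2. ∎

### C.5 DISCUSSION OF THE SUBSPACE ASSUMPTION

With exact gradients, the subspace assumption of the FLSS paper says that the projection leaves the global update unchanged. FLSS is then FedAvg. But projected rounds drive the component inside the subspace to zero, so the algorithm works against this assumption.

For large $\kappa$, our counterexamples include step sizes far below that paper's bound $\eta\le1/(L(\tau+1))$. They violate its assumption, and so do not contradict its theorem.

### C.6 PROOF OF LEMMA C.2.1

Averaging the usual smoothness and strong convexity bounds gives
$$F_c(x')-F_c(y')\ge\langle\nabla F_c(y'),x'-y'\rangle+\tfrac14\|\nabla F_c(x')-\nabla F_c(y')\|^2+\tfrac\mu4\|x'-y'\|^2.$$
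Apply this to $x_{c,i},y_{c,i}$ and average. With $\Delta p=p(x)-p(y)$, we obtain
$$G(x,y)\ge\langle A(y),x-y\rangle+\tfrac14\|\Delta p\|^2+\tfrac\mu4\|x-y-aT\Delta p\|^2.$$
The last squared norm is at least $\frac12\|x-y\|^2-a^2\|\Delta p\|^2$, which proves (2).

The expression inside the absolute value in (3) equals $a\langle p(y)-p(z),T(p(x)-p(y))\rangle$. Adding (2) in both orders and using (3) with $z=x$ gives (4).

Taking $y=w^\dagger$ in (2) gives the lower bound in (5). The reverse order gives
$$\Psi(x)\le\langle A(x),x-w^\dagger\rangle-\tfrac\mu8\|x-w^\dagger\|^2.$$
Both upper bounds follow, since $\|A(x)\|\le3\|x-w^\dagger\|$ by (4). ∎

### C.7 PROOF OF LEMMA C.2.2

Put $y_0=x_k$, $u_0=g_k$, $u_i=P_kA(y_i)$ for $i\ge1$, and $\pi_i=p(y_i)$. Then $y_i-y_{i+1}=au_i$ and $\langle A(y_i),u_i\rangle=\|u_i\|^2$. By (2) and Young's inequality,
$$G(y_i,y_{i+1})\ge\tfrac a2\|u_i\|^2+\tfrac16\|\pi_i-\pi_{i+1}\|^2.\tag{9}$$
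Contraction gives $\|u_{i+1}\|\le e^{-a/\kappa}\|u_i\|$ for $i\ge1$. We first show
$$\|\pi_1-\pi_s\|^2+\|y_1-y_s\|^2/\sigma+\sigma\|u_s\|^2\lesssim G(y_1,y_s).\tag{10}$$

**Long cycles.** Suppose $s-1\ge(\kappa/a)\log(11\sqrt\kappa)$. Then $\sigma=\kappa$ and
$$\|\pi_1-\pi_s\|\ge\|u_1\|-\|u_s\|\ge10\sqrt\kappa\,\|u_s\|.$$
Also $\langle u_s,y_1-y_s\rangle\ge-4\kappa\|u_s\|^2-\frac\mu{16}\|y_1-y_s\|^2$. Substituting both bounds in (2) proves (10).

**Short cycles.** Otherwise (1) lets us assume $10a\lceil\log_2s\rceil\le1/2$. For $1\le i<j\le s$, put $\Gamma_{ij}=\sum_{t=i}^{j-1}G(y_t,y_{t+1})$. We claim that, whenever $j-i\le2^r$ and $r\le\lceil\log_2s\rceil$,
$$|G(y_i,y_j)-\Gamma_{ij}|\le10ar\,\Gamma_{ij}.\tag{11}$$

By (9), $|\langle u_j,y_i-y_j\rangle|\le a\sum_{t=i}^{j-1}\|u_t\|^2\le2\Gamma_{ij}$. So (2) and (11) imply
$$\tfrac15\|\pi_i-\pi_j\|^2+\tfrac\mu8\|y_i-y_j\|^2\le4\Gamma_{ij}.\tag{12}$$
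The claim is trivial for $r=0$. For the induction step, split at a midpoint $l$. By (3) and (12), the additional error is at most $20a\sqrt{\Gamma_{il}\Gamma_{lj}}\le10a\Gamma_{ij}$. This proves (11).

Consequently $G(y_1,y_s)\ge\Gamma_{1s}/2$. By (9), $\Gamma_{1s}$ is at least $\|y_1-y_s\|^2/(2sa)$ and at least $sa\|u_s\|^2/4$. Together with (12), this proves (10).

Finally, combine (9) for $i=0$ with (10), using (3). For small $a$, the cross term $a\|\pi_0-\pi_1\|\|\pi_1-\pi_s\|$ is absorbed. Since $\|y_0-y_1\|^2/\sigma\le a\|u_0\|^2$, the lemma follows. ∎

### C.8 PROOF OF LEMMA C.2.3

The discarded matrix $E_k=\lambda^2C_{k-1}+g_kg_k^\top-C_k$ is positive semidefinite of rank at most one. Let $\varepsilon_k=\operatorname{tr}E_k$. Since $\|P_k^\perp g_k\|^2\le\varepsilon_k$,
$$\|P_kg_k\|^2\ge\operatorname{tr}C_k-\lambda^2\operatorname{tr}C_{k-1}.$$
Summing and using $\operatorname{tr}C_k\ge\|g_k\|^2$ proves (6).

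Before truncation, the sketch is dominated by $\lambda^{2(k+1)}C_{-1}+\sum_{t\le k}\lambda^{2(k-t)}g_tg_t^\top$. The last $R$ gradient terms have rank at most $R$. The min–max principle therefore gives
$$\varepsilon_k\le\lambda^{2(k+1)}\operatorname{tr}C_{-1}+\sum_{t\le k-R}\lambda^{2(k-t)}\|g_t\|^2,\qquad\text{so}\qquad \sum_{k\le K}\varepsilon_k\le\frac{\lambda^{2R}\gamma^2}{1-\lambda^2}.$$

Unrolling the recursion gives $\lambda^{2j}g_ig_i^\top\preceq C_{i+j}+\sum_{k=i}^{i+j}E_k$. Compress this inequality to $V_{i+j}^\perp$ and take traces. For $j<R/2$,
$$\sum_{i\le K-j}\|P_{i+j}^\perp g_i\|^2\le\frac{R\lambda^R}{1-\lambda^2}\gamma^2.$$
Since $R^3\lambda^R\lesssim1$, the triangle inequality yields $\sum_{t=0}^K\|P_t^\perp S_t^m\|^2\lesssim\gamma^2$ for $m\le R/2$.

Let $X_m$ be the left side of (7), so that $X_1\le\gamma$. Expand $S_{t+1}^{m+1}=S_t^m+\mathbf 1_I(t+1)g_{t+1}$, and split the cross term using $P_t$ and $P_t^\perp$. For $m\le R/2$ this gives
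$$X_{m+1}^2\le X_m^2+2bX_m+C^2\gamma^2$$
with $C=C(\lambda)\ge1$. By induction, $X_m\le C\sqrt m\,\gamma+mb$ for $m\le\lfloor R/2\rfloor+1$. Splitting longer sums into blocks of at most this length proves (7). ∎

### C.9 PROOF OF LEMMA C.2.4

**Interpolation.** Suppose finitely many triples $(y_i,v_i,h_i)$ satisfy
$$h_j-h_i-\langle v_i,y_j-y_i\rangle>\|v_j-v_i\|^2+2\mu\|y_j-y_i\|^2\qquad(i\ne j).\tag{13}$$
We claim that for each $\rho\in[\mu,1)$, some $1$-smooth, $\mu$-strongly convex $F$ has $\nabla F(y)=v_i+\rho(y-y_i)$ near every $y_i$.

Put $z_i=y_i-v_i$ and $\nu=\mu/(1-\mu)$. Take a convex Huber function $0\le H\le\epsilon\|\cdot\|$ that equals $\frac12(\frac\rho{1-\rho}-\nu)\|\cdot\|^2$ near zero. Set
$$\phi(z)=\max_i\Big\{h_i-\tfrac12\|v_i\|^2+\langle v_i,z-z_i\rangle+\tfrac\nu2\|z-z_i\|^2+H(z-z_i)\Big\}.$$
At $z_j$, the $j$-th term minus the $i$-th term equals the left side of (13), less
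$$\tfrac12\|v_j-v_i\|^2+\tfrac\nu2\|z_j-z_i\|^2+H(z_j-z_i).$$
This difference is positive for small $\epsilon$. So only the $j$-th term is active near $z_j$, and $F(y)=\min_z\{\phi(z)+\frac12\|y-z\|^2\}$ proves the claim.

**A clock coordinate.** Suppose separate data sets satisfying (13) are given for the local steps $i=0,\dots,\tau-1$. Add a coordinate $z$ with loss $(z-Z)^2/8$. Started at zero, it takes the distinct values $Z(1-(1-\eta/4)^i)$.

Attach the $i$-th data set to the $i$-th value. For pairs from different steps, (13) gains the slack $(1/16-2\mu)(\Delta z)^2$. For large $|Z|$, one client therefore interpolates all the data.

We give two clients the clock $Z$ and two the clock $-Z$. Their clock displacements cancel at the server.

**Two clients that rotate.** Let $\Pi_1$ and $\Pi_2$ project onto $\{(0,u,0)\}$ and $\{(0,u,-u)\}$. The first client uses the quadratic with Hessian $16\mu I+\Pi_1/8$ for $\tau_1=\lfloor\tau/2\rfloor$ steps. It then uses $16\mu I+\Pi_2/8$ for $\tau_2=\tau-\tau_1$ steps. Both spectra lie in $[16\mu,1/4]$, so (13) holds at each step on the points reached from the $x_k$.

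With $\alpha=1-16\eta\mu$ and $\beta_i=1-(1-\eta/(8\alpha))^{\tau_i}\asymp a$, this client applies
$$\alpha^\tau(I-\beta_2\Pi_2)(I-\beta_1\Pi_1).$$
The second client is its conjugate by the quarter turn $I-\Pi+J$. Their mean normalized update at $x_k$ is $Mx_k$, where
$$aM=(1-\alpha^\tau)I+\alpha^\tau\Big(\frac{\beta_1+\beta_2}2-\frac{\beta_1\beta_2}4\Big)\Pi+\alpha^\tau\frac{\beta_1\beta_2}4J.$$
Thus $M=\mu'I+b'\Pi+2\theta J$, with $0\le\mu'\le16\mu$, $0\le b'\le1$ and $c_0a\le\theta\le1$.

**Two clients that complete the update.** Put $v_k=2g_k-Mx_k$ and $h_k=2f_k-\frac12\langle x_k,Mx_k\rangle$. Write $\Delta$ for the difference between indices $j$ and $k$.

The quantity $h_j-h_k-\langle v_k,\Delta x\rangle$ equals twice the left side of (8), less $\frac12\langle\Delta x,M\Delta x\rangle$. For large $C_0$, it exceeds $2\|\Delta v\|^2+4\mu\|\Delta x\|^2$.

At local step $i$, give both remaining clients the data
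$$\big(x_k-i\eta v_k,\ v_k,\ h_k-\tfrac{i\eta}2\|v_k\|^2\big).$$
This shift lowers the left side of (13) by exactly $\frac{i\eta}2\|\Delta v\|^2$, so (13) holds. These clients have normalized update $v_k$ at $x_k$. Hence $A(x_k)=g_k$.

Use the same $\rho$ for all four clients. Near each $x_k$, the Jacobian of $A$ is then $a^{-1}(1-(1-\eta\rho)^\tau)I$. A suitable $\rho$ makes it $\varsigma I$. ∎

### C.10 PROOF OF THEOREM C.3.1

Fix $K$, and put
$$\mathcal D=\sum_{k<K}G(x_k,x_{k+1})\ge0,\qquad\mathcal E=\mathcal D+B,\qquad\Psi^*=\max_{k\le K}\Psi(x_k).$$
Let $p_k=p(x_k)$ for $0\le k\le K$, and $p_k=0$ otherwise. We have
$$\|P_kg_k\|\le\|P_kg_{k+1}\|+\|p_{k+1}-p_k\|\quad(k<K),\qquad \|g_K\|\le\|g_{K-1}\|+\|p_K-p_{K-1}\|.$$
Lemma C.2.2 and (6) therefore give
$$\sum_{k<K}\|d_k\|^2\lesssim\sigma\mathcal E,\qquad b^2\lesssim\mathcal E/\sigma,\qquad\gamma^2\lesssim(1+1/\sigma)\mathcal E.\tag{14}$$

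**Circulation by time scale.** Put $N_m=\sum_{k\in\mathbb Z}\|p_{k+m}-p_k\|^2$. For $|t|\le\pi$,
$$\sum_{m\ge1}\frac{|1-e^{imt}|^2}{m^2}=\pi|t|-\frac{t^2}2\ge|1-e^{it}|.$$
By Parseval's identity and $\|T\|\le1$,
$$\Big|\sum_{k\in\mathbb Z}\langle p_{k+1},T(p_k-p_{k+1})\rangle\Big|\le\sum_{m\ge1}\frac{N_m}{m^2}.$$
The term $k=-1$ has modulus at most $5\Psi^*$ by (5), and the term $k=K$ vanishes. The definition of $G$ now gives
$$\mathcal D+\Psi(x_K)\le\Psi(x_0)+5a\Psi^*+a\sum_{m\ge1}\frac{N_m}{m^2}.\tag{15}$$

**Two bounds at each scale.** Pairs with an index outside $[0,K]$ contribute at most $10m\Psi^*$ to $N_m$. Let $N_m'$ be the remaining part. Lemma C.2.2 and the triangle inequality give
$$N_m'\lesssim m^2\mathcal E.\tag{16}$$
On the other hand, (4) gives
$$
\begin{aligned}
N_m'&\le3\sum_{k=0}^{K-m}\langle g_k-g_{k+m},x_k-x_{k+m}\rangle\\
&=3\sum_{t<K}\Big\langle d_t,\sum_{k\in(t-m,t]\cap[0,K-m]}g_k-\sum_{k\in(t,t+m]\cap[m,K]}g_k\Big\rangle.
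\end{aligned}
$$
Apply Cauchy–Schwarz, (7), (14) and $\sigma\le\kappa$:
$$N_m'\lesssim\big(\sqrt{\kappa m}+m(1+\sqrt{\kappa/R})\big)\mathcal E.\tag{17}$$
The terms $m^2$ and $\sqrt{\kappa m}$ meet at $m=\kappa^{1/3}$. This is the source of the exponent.

**Conclusion.** Use (16) for $m\le\kappa^{1/3}$ and (17) for $\kappa^{1/3}<m\le\kappa/a$. For larger $m$, (5) and (14) give $N_m\le4\sum_k\|p_k\|^2\lesssim(\kappa/a)\mathcal E$. Therefore
$$\sum_m\frac{N_m}{m^2}\lesssim\Big(\kappa^{1/3}+(1+\sqrt{\kappa/R})\log\frac\kappa a\Big)\mathcal E+\Psi^*\log\frac\kappa a.$$
For small $c_\lambda$, (1) and (15) imply
$$\mathcal D+\Psi(x_K)\le\Psi(x_0)+\tfrac12(\mathcal D+B)+\tfrac12\Psi^*.$$

This holds at every horizon. Taking a horizon at which $\Psi^*$ is attained gives $\Psi^*\le2\Psi(x_0)+B$. It follows that $\mathcal D\le4\Psi(x_0)+2B$.

By (14), $\sum_k\|g_k\|^2\lesssim(1+1/\sigma)(\Psi(x_0)+B)$. Both assertions follow from (5). ∎

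### C.11 PROOF OF THEOREM C.3.2

The orbit is a tent that travels around a circle of coordinates. Put
$$n=R+1,\quad C_1=20C_0+8,\quad m=\Big\lfloor\min\Big\{\frac R4,\Big(\frac\kappa{C_1^2}\Big)^{1/3}\Big\}\Big\rfloor,\quad\bar\mu=\frac1{C_1^2m^3}\ge\mu.$$
By the choice of $C_\lambda$, both $am$ and $m$ are as large as needed.

Let $b_t$, $t\in\mathbb Z_n$, be the standard basis of $\mathbb R^n$. The vectors
$$e_t=\big(\sqrt{1-\bar\mu}\,b_t,\ \sqrt{\bar\mu/2}\,b_t,\ \sqrt{\bar\mu/2}\,b_{t+m}\big)\in\mathbb R^{3n}$$
are orthonormal. On their span, $\|\Pi x\|^2=\bar\mu\|x\|^2$.

**The periodic points.** With distances taken in $\mathbb Z_n$, set
$$\xi_k(t)=\big(m-\operatorname{dist}(t,\{k,k+1\})\big)_+,\qquad x_k=C_1m\sum_t\xi_k(t)e_t,\qquad g_k=e_k,\qquad f_k=0.$$
We have $\|\xi_k\|^2\le2m^3$ and $\|\xi_{k+1}-\xi_k\|^2=2m$. For $j\ne k$ and $\ell=\min\{m,\operatorname{dist}(j,k)\}$, it follows that
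$$\bar\mu\|x_k\|^2\le2m^2,\qquad\bar\mu\|x_j-x_k\|^2\le4\ell^2,\qquad|\langle Jx_k,x_j\rangle|\le3m\ell.$$
So the right side of (8) is at most $10C_0\ell^2$.

If $j\ne k-1$, then $\langle g_k,x_k-x_j\rangle\ge C_1m\ell/2$, and (8) holds.

If $j=k-1$, this inner product vanishes, and the rotation supplies the missing decrease:
$$\langle Jx_k,x_{k-1}\rangle=\frac1{2m}\langle\xi_0,\xi_{m-1}-\xi_{m+1}\rangle\ge\frac m4.$$
Indeed, $\xi_{m-1}-\xi_{m+1}$ is nonnegative on the support of $\xi_0$, and at least $1$ on $\{1,\dots,m\}$. Thus (8) holds once $c_0am>40C_0$.

**Entering from a cold start.** Put $\rho=(1+\lambda)/2$, $\gamma_k=\rho^{k-R}$ and $H=m^{5/2}$. For $0\le k<R$, add the triples
$$x_k'=C_1m^2e_R-H\sum_{t=k}^{R-1}\gamma_te_t,\qquad g_k'=-\gamma_ke_k,\qquad f_k'=H\gamma_k^2/2.$$
For pairs involving a new triple, the left side of (8), without its rotation term, has these lower bounds:

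| Triple $j$ | Triple $k$ | Lower bound |
|---|---|---|
| new | periodic | $f_j'$ |
| periodic | new | $f_k'$ |
| new, $j>k$ | new | $f_k'$ |
| new, $j<k$ | new | $(1-\rho^2)f_j'$ |

Let $\gamma_*\ge1$ be the largest $\gamma_i$ of a new triple in the pair. Each lower bound is $\gtrsim m^{5/2}\gamma_*^2$. Since $\bar\mu\|x_i'\|^2\lesssim m^2\gamma_i^2$, all other terms of (8) are $\lesssim m^2\gamma_*^2$. For large $m$, Lemma C.2.4 therefore realizes all the triples.

**The trajectory.** Along $x_0',\dots,x_{R-1}',x_R,x_{R+1},\dots$, any $R+1$ consecutive updates are orthogonal. Consecutive norms have ratio at least $\rho>\lambda$. Each truncation thus discards the oldest direction, and
$$V_k=\operatorname{span}\{e_t:\max(0,k-R+1)\le t\le k\}.$$

For $k<R-1$, the displacement is parallel to $e_k$. For $k\ge R-1$, both endpoints have $e_{k+1}$-coordinate $C_1m^2$. In either case the displacement lies in $V_k$, and the next update is orthogonal to $V_k$. By induction and uniqueness, this is the trajectory for $s=\infty$.

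Every truncation has a spectral gap, and the first $R$ updates are linearly independent. Hence any fixed number of cycles converges to this trajectory as $s\to\infty$. Since $\|g_k\|\ge1$ along it, the last assertion follows. ∎

### C.12 PROOF OF THEOREM C.3.3

**The orbit.** For a large absolute constant $C_1$, put
$$w=2R+1,\qquad n=\lceil C_1w/a\rceil,\qquad\varphi=2\pi/n,\qquad h=\sqrt\kappa,\qquad r^2=h/C_1.$$
Identify the range of $\Pi$ with $\mathbb C$, so that $J$ is multiplication by $i$. Take orthonormal vectors $e_t$, $t\in\mathbb Z_n$, with $\Pi e_t=\chi e^{-i\varphi t}$. Set
$$x_k=h\sum_{t=k}^{k+w-1}e_t,\qquad g_k=e_k-e_{k+w},\qquad f_k=0,$$
and choose $\chi$ so that $\|\Pi x_k\|=r$.

Such vectors exist. We have $\chi\le r/h$, so $n\chi^2\le2w/(ah)\le1$. The $2\times n$ matrix $W$ of prescribed projections is therefore a contraction. Stacking $(I-W^\top W)^{1/2}$ on $W$ gives orthonormal columns.

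To check (8), first let $j=k-\ell$ with $1\le\ell<w$. The left side is $\theta r^2\sin(\ell\varphi)\ge\theta r^2\ell\varphi/2$. The right side is at most $C_0(10\ell+r^2\ell^2\varphi^2)$. Now $w\varphi\le2\pi a/C_1$, and $\theta r^2\varphi\ge c_0\pi a^2h/(C_1^2w)$. Thus (8) holds if $C_1$, and then $C$, are large.

For all other $j\ne k$, the left side is at least $h-r^2$, and the right side is at most $C_0(8+2w+4r^2)$. Again (8) holds.

Apply Lemma C.2.4 with $\varsigma=1/h$. Since $x_{k+1}=x_k-hg_k$,
$$A(x)=(x-x_{k+1})/h\quad\text{near }x_k.\tag{18}$$
The $g_k$ have equal norms and are orthogonal at lags $1,\dots,2R$. As in C.11, $(x_k)$ is the cold-start trajectory for $s=\infty$, and its sketch holds the last $R$ updates.

**The orbit attracts.** Keep $s=\infty$. Perturb the point and the rank-$R$ sketch by $O(\epsilon)$, and mark perturbed quantities with tildes. Constants in this paragraph may depend on the instance. By the spectral gap and (18), errors remain $O(\epsilon)$ for any fixed number of cycles.

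After one cycle, each new update is orthogonal to the previous subspace. After $R$ more, the sketch consists exactly of the last $R$ attenuated updates.

From then on, (18) shows that $\tilde x_k+\tilde V_k$ contains the unperturbed point $x_{k+1}$. Therefore
$$\tilde x_{k+1}=x_{k+1}-h\tilde P_kg_{k+1},\qquad\tilde g_{k+1}=g_{k+1}-\tilde P_kg_{k+1}.$$
In particular, $\tilde g_j-g_j$ has size $O(\epsilon)$ and lies in $\tilde V_{j-1}$.

For $k-R<j\le k$, the vector $g_{k+1}$ is orthogonal to both $g_j$ and $V_{j-1}$. Since $\|\tilde P_{j-1}-P_{j-1}\|=O(\epsilon)$, we get $\langle\tilde g_j,g_{k+1}\rangle=O(\epsilon^2)$. Hence $\tilde P_kg_{k+1}=O(\epsilon^2)$. After a fixed number of cycles, both the point and the sketch have error $O(\epsilon^2)$.

**Finite periods.** An iterate of the return map thus sends a small closed ball of states into the ball of half its radius. As $s\to\infty$, the cycle maps converge uniformly near the orbit, because projected rounds contract uniformly. For all large $s$, the corresponding iterate still maps the ball into itself.

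By continuity of the first cycles, a fixed neighborhood of cold starts around $x_0$ enters this ball for all large $s$. These trajectories stay near the successive distinct points $x_k$, and so do not converge. ∎

## D FURTHER DISCUSSION

Below the threshold, FLSS reaches exactly the FedAvg limit, so it retains all of FedAvg's drift bias. Above the threshold, it can fail to reach any limit. Local steps add a rotation of relative size $a$ to the update field. Each cycle can then appear to descend while the trajectory returns to its starting point.

The projected object matters. For $R\ge\kappa^{1/3}\log^2(2\kappa)$ and $\kappa^{-1/2}\ll a\ll\kappa^{-1/3}$, update projection converges for all clients in our class. In the same range, gradient projection can stall on two quadratics with a common minimizer. The FLSS ablation also favors update projection, although our examples do not establish the cause of that experimental result.

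Our results have the following limits.

- The threshold is sharp for large rank and uniformly over periods. For fixed rank, we only place it between $\kappa^{-1/2}/\log\kappa$ and $\kappa^{-1/4}$, up to constants.
- The cycles need long periods and strongly heterogeneous clients. They rule out convergence to a point, but not bounds on a neighborhood whose size grows with heterogeneity.
- The stalled point in Proposition B.2.1 is not claimed to be attracting.
- We do not treat stochastic gradients, partial participation or $\lambda=1$.
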